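# Convex Adaptation of Reward Features Is Nearly Bayes-Optimal for Every Population

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-feature model is specialised to a new user by logistic regression on frozen features. This looks weaker than in-context or Bayesian personalisation, which can exploit clusters, manifolds and any other non-convex structure in the population. We prove that a suitable regulariser removes almost all of the difference. Consider any population of Bradley-Terry users with bounded rewards and a common distribution of comparisons. There is a convex regulariser, fixed in advance, with which logistic regression on $n$ comparisons has excess loss at most a constant times the average excess loss of the Bayes-optimal learner over its first $n$ predictions. The constant depends only on the reward bound. The total regret over $N$ rounds is therefore within a factor $O(\log N)$ of that of any adaptive method, and this factor cannot be improved. The result follows from a general principle: for every prior, some convex regulariser satisfies the sharp oracle inequality associated with Bayesian mixtures. The regulariser is found by entropic optimal transport, so that fitting pure noise reproduces the prior. Gradient descent and quadratic regularisers can need exponentially more comparisons, whatever the features.

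## 1 Introduction

People disagree about what a language model should say, so a reward model ought to adapt to its user. Barreto et al. [1] proposed a simple way to do this. Their *reward-feature model* (RFM) writes each user's reward as a linear combination of shared features, and fits the coefficients of a new user by logistic regression. They argue for this design on the grounds that adaptation is convex, and in their experiments it outperforms non-linear and in-context alternatives. Their theory does not say what is lost by insisting on it.

It seems that a great deal could be lost. Suppose that there are $J$ kinds of user, with unrelated tastes. A method that knows this only has to find out which kind it is facing, which takes about $\log J$ comparisons. A linear model needs on the order of $J$ features to describe these users. A convex method must then search a set containing all their blends, and this set is much richer than the population.

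In this paper we show that the price of convex adaptation is small for every population. We construct a convex regulariser that makes logistic regression behave like a Bayesian mixture with any prescribed prior. The guarantee does not involve the number of features, and it needs no condition on their correlations or on the shape of the population. Taking the population itself as the prior, we obtain a comparison between RFMs and all other adaptive reward models.

The construction departs from the usual recipe, in which the regulariser is the negative logarithm of the prior. We attach a price to each candidate user, and adjust the prices until random labels select each candidate with its prior probability. This uses unlabelled comparisons only. We also show that the choice matters: the standard regularisers are polynomially or exponentially worse.

## 2 Background

A *comparison* $k=(x,y,y')$ consists of a context and two responses, and belongs to a finite set $\mathcal K$. A user $h$ sees comparisons drawn from a distribution $\mu_h$, and reports $z=1$ if they prefer $y$ and $z=0$ otherwise. Unless stated otherwise, the probability of $z=1$ given $k$ and $h$ is arbitrary. Adaptation uses $n$ independent examples $S_h=\{(k_t,z_t)\}_{t=1}^n$ (this $n$ is the $\hat n$ of [1]).

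**Reward features.** Given features $\phi(x,y)\in\mathbb R^d$, a *head* $w\in\mathbb R^d$ defines the reward $\langle\phi(x,y),w\rangle$. Write $\Delta(k)=\phi(x,y)-\phi(x,y')$, let $\sigma$ be the sigmoid, and put
$$\ell(u,z)=\ln(1+e^u)-zu,\qquad L_h(w)=\mathbb E\,\ell(\langle\Delta(k),w\rangle,z).$$
*Convex adaptation* returns
$$\hat w\in\arg\min_w\ \sum_{t=1}^n\ell(\langle\Delta(k_t),w\rangle,z_t)+\beta\,\Omega(w),\tag{1}$$
where $\beta>0$ and the convex function $\Omega:\mathbb R^d\to\mathbb R\cup\{\infty\}$ are chosen before $S_h$ is seen.

Reward differences will lie in $[-B,B]$. On this interval $\ell$ is $1$-Lipschitz and $\kappa$-strongly convex in $u$, with $\kappa=\sigma(B)\sigma(-B)$. We assume that there are a known distribution $\mu$ and a number $\rho\ge1$ with
$$\mu/\rho\le\mu_h\le\rho\mu.\tag{2}$$
If all users are given comparisons from the same pool, then $\rho=1$. Throughout, we set
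$$\eta=\frac{\kappa}{12\rho^2},\qquad \beta=\frac{72\rho^3}{\kappa}.\tag{3}$$

**The best adaptive reward model.** A *Bradley-Terry population* is a distribution over finitely many users such that $\mu_h=\mu$ and
$$\mathbb P(z=1\mid k,h)=\sigma\big(r_h(x,y)-r_h(x,y')\big).$$
The reward functions $r_h$ are arbitrary, apart from having differences in $[-B,B]$. Features *represent* the population if each $r_h$ equals $\langle\phi,w_h\rangle$ for some $w_h$. Such features always exist, since we may take $\phi=(r_h)_h$.

An *adaptive method* is any rule that maps a user's examples and a new comparison to a probability. Its *excess loss* is its expected log loss on a random user, minus that of the user's true preference probabilities. Let $\mathcal E^*(t)$ be the least excess loss of any method that receives $t$ examples. It is attained by exact Bayesian inference with full knowledge of the population. No in-context learner, latent-variable model or fine-tuning scheme does better.

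## 3 Convex personalisation

**Adaptation as a market.** An informal picture explains the construction. Suppose that we observe one of the points $w_1,\dots,w_J$ plus standard Gaussian noise $\xi$. Give point $j$ a price $c_j$, and let the noise "buy" the point that maximises $\langle\xi,w_j\rangle-c_j$. This cuts the noise space into $J$ cells, and the prices can be set so that cell $j$ has any desired probability $\pi_j$.

Now run least squares, penalised by the convex envelope of the prices. If the truth is $w_j$ and the noise lies in cell $j$, the estimate is exactly $w_j$. This event is rare. However, typical noise lies within distance $O(\sqrt{\ln(1/\pi_j)})$ of the cell, and the estimate is a $1$-Lipschitz function of the observation. So the squared error is $O(\ln(1/\pi_j))$, however large the convex hull is.

Preference data do not fit this picture directly. The noise is not Gaussian, its law depends on the user, and the loss is measured on unseen comparisons. We next give a construction that handles all three points.

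**Priced regularisers.** Let $w_1,\dots,w_J\in\mathbb R^d$ be heads with $|\langle\Delta(k),w_j\rangle|\le B$ for all $k$ and $j$. We call them *prototypes*. Given prices $c\in\mathbb R^J$, define
$$\Omega_c(w)=\min\Big\{\sum_jp_j(c_j+\ln p_j)\ :\ p\text{ is a probability vector},\ \sum_jp_jw_j=w\Big\}.\tag{4}$$
This function is convex. It is bounded on the convex hull $\mathcal W$ of the prototypes and infinite elsewhere.

Draw $k_1,\dots,k_n$ from $\mu$ and uniform signs $\epsilon_1,\dots,\epsilon_n$, all independently. Put
$$\xi=\eta\sum_{t=1}^n\epsilon_t\Delta(k_t),\qquad p_j(\xi,c)=\frac{e^{\langle\xi,w_j\rangle-c_j}}{\sum_ie^{\langle\xi,w_i\rangle-c_i}},\qquad \pi^c_j=\mathbb E\,p_j(\xi,c).\tag{5}$$
We call $\pi^c$ the *implicit prior* of $\Omega_c$. It records how often random labels select each prototype.

**Theoretical analysis.** Our main result says that a priced regulariser acts like its implicit prior. All proofs are in Appendix A.

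**Proposition 1.** *For any features, prototypes and prices, let $\hat w$ solve (1) with $\Omega=\Omega_c$. Then every user satisfying (2) has*
$$\mathbb E\big[e^{nL_h(\hat w)/\beta}\big]\cdot\sum_j\pi^c_j\,e^{-nL_h(w_j)/\beta}\le1.\tag{6}$$
*Consequently, for any $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$L_h(\hat w)\le\min_q\Big\{\sum_jq_jL_h(w_j)+\frac\beta n\mathrm{KL}(q\|\pi^c)\Big\}+\frac\beta n\ln\frac1\delta,\tag{7}$$
*where $q$ ranges over probability vectors. The same bound without the last term holds for $\mathbb E L_h(\hat w)$.*

In particular, $\hat w$ competes with every prototype at a cost of $\beta\ln(1/\pi_j^c)/n$. The leading constant is one, and the user need not follow the Bradley-Terry model. The rate is $1/n$, whereas the usual uniform bound over a convex hull gives $1/\sqrt n$.

The next result shows that we are free to choose the implicit prior.

**Proposition 2.** *For every probability vector $\pi$ with $\pi_{\min}=\min_j\pi_j>0$, there are prices with $\pi^c=\pi$.*

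*Moreover, let $D=n+\ln J$ and $T\ge64D/(\delta^2\pi_{\min}^4)$. Start from $c=0$ and repeat*
$$c\leftarrow c+\sqrt{D/T}\,\big(p(\xi,c)-\pi\big),\tag{8}$$
*with a fresh $\xi$ each time. With probability at least $1-\delta$, a uniformly chosen one of the first $T$ iterates satisfies $\pi^c_j\ge\pi_j/2$ for all $j$.*

When $\pi^c=\pi$ we say that $\Omega_c$ is *calibrated* to $\pi$. We can now compare RFMs with all adaptive methods.

**Proposition 3.** *Take any Bradley-Terry population and any features that represent it. Use the users' heads as prototypes, and calibrate $\Omega_c$ to the population. Then the excess loss of (1) satisfies*
$$\mathcal E(n)\le\frac{72}{\kappa}\cdot\frac1n\sum_{t=0}^{n-1}\mathcal E^*(t).\tag{9}$$
*In particular, if a calibrated regulariser is used at each sample size, then*
$$\sum_{n=1}^N\mathcal E(n)\le\frac{72}\kappa(1+\ln N)\sum_{t=0}^{N-1}\mathcal E^*(t).\tag{10}$$

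Neither the number of features nor the number of users appears in these bounds. If some architecture achieves the learning curve $A(t+1)^{-\alpha}$ with $0<\alpha<1$, then an RFM achieves $72A\,n^{-\alpha}/(\kappa(1-\alpha))$. So no architecture has a better exponent in this range.

The sum in (9) equals the mutual information between the user and their $n$ examples. For $J$ kinds of user it is at most $\ln J$, which settles the example in the introduction.

A comparison is also possible without the Bradley-Terry assumption, and against methods that choose their own questions.

**Proposition 4.** *Take any finite population satisfying (2). Consider any randomised procedure that asks the user $t$ yes/no questions, possibly chosen adaptively, and returns a reward function with differences in $[-B,B]$. Let $\bar L$ be its expected loss. Then there are at most $2^t$ features and a convex regulariser for which (1) has expected loss at most $\bar L+\beta t\ln2/n$.*

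Finally, the average in (9) cannot be replaced by $\mathcal E^*(n)$, and the logarithm in (10) is necessary.

**Proposition 5.** *There are a constant $c_0>0$ and a Bradley-Terry population with $B=\ln3$ and $\sum_{t\ge0}\mathcal E^*(t)\le\ln2$, on which (1) has excess loss at least $c_0/n$ for every $n\ge1$, all features and every convex regulariser.*

For a fixed reward bound $B\ge\ln 3$, the worst-case price of convex adaptation in total regret is therefore $\Theta(\log N)$.

## 4 Calibrated reward-feature models

**Training.** The procedure of [1] returns features and one head for each of $m$ raters. We can use these heads as prototypes and run (8) with the uniform prior. The update raises the price of a rater who wins too often on random labels. It needs no human feedback and takes time polynomial in $m$, $n$, $d$ and $1/\delta$.

**Adaptation.** Substituting (4) into (1) gives a convex problem over the simplex, with $m$ variables. Once calibration has succeeded, (7) gives, for every new user satisfying (2) and with probability at least $1-\delta$,
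$$L_h(\hat w)\le\min_{i\le m}L_h(w_i)+\frac\beta n\ln\frac{2m}\delta.$$
The user is thus served almost as well as by the rater who suits them best. If a fraction $\gamma$ of the raters suit them equally well, $m$ can be replaced by $1/\gamma$. The output is an ordinary head, so it can be passed to any policy that takes linear reward coefficients.

**Connection with regression.** Nothing in Proposition 1 is specific to preferences. Its proof uses only that the loss is Lipschitz and strongly convex on a bounded range. With other constants, it also covers bounded least squares.

Sparse regression provides an example. Suppose that $\|\Delta(k)\|_\infty\le1$. Take as prototypes the $s$-sparse heads with $\|w\|_1\le B$ whose entries are multiples of $B/(sn)$. There are at most $(d(2sn+1))^s$ of them. Rounding an $s$-sparse head towards zero onto this grid changes its loss by at most $B/n$. With the uniform prior, (1) therefore competes with all $s$-sparse heads in the $\ell_1$ ball at the rate $O(s\log(dn)/n)$, for fixed $B$ and $\rho$. This is a fast rate for a convex penalty, with no restricted eigenvalue condition.

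**Limitations.** The results are statistical. Our description of $\Omega_c$ has size $J$, which may be exponential in $d$, as in the sparse example. Proposition 3 gives both competitors knowledge of the population, and does not bound the cost of learning it. Calibration needs the reference distribution $\mu$. The constant $72/\kappa$ is large and grows exponentially with $B$, so the bounds are not numerically informative at a few dozen comparisons. We report no experiments.

## 5 Comparisons

We now show that the usual forms of adaptation do not satisfy (9).

**Gradient descent and quadratic regularisers.** Call an adaptation rule a *span rule* if, for some fixed vector $w_0$ and matrix $M$, it always returns
$$\hat w\in\mathrm{span}\{w_0,M\Delta(k_1),\dots,M\Delta(k_n)\}.$$
This covers plain or stochastic gradient descent from a fixed initialisation, with any step sizes and stopping time. It also covers (1) with any positive definite quadratic regulariser.

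**Proposition 6.** *For every integer $r\ge1$ there is a Bradley-Terry population of $200r$ users, with $B=1$, on which the following holds. For all features, every span rule has excess loss at least $1/40$ when $n<r$. With $d\le r$ features, every rule that returns a head has excess loss at least $1/40$ for all $n$.*

On this population, Proposition 3 gives $O(\log(200r)/n)$. Span rules therefore need exponentially more comparisons. The second statement shows that fast adaptation may require many more features than examples.

**Simplex constraints and entropy.** A natural alternative is to restrict the head to mixtures of the users and penalise the distance to the prior:
$$\min_p\ \sum_{t=1}^n\ell\Big(\Big\langle\Delta(k_t),\sum_jp_jw_j\Big\rangle,z_t\Big)+\tau\,\mathrm{KL}(p\|\pi).\tag{11}$$
This corresponds to the uncalibrated prices $c_j=\ln(1/\pi_j)$. The choice $\tau=0$ imposes only the constraint.

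**Proposition 7.** *There is a constant $c_1>0$ with the following property. For every integer $s\ge2$ and $n=s^3$, there is a Bradley-Terry population $\pi$ of $2s+3$ users, with $B=1$, on which (11) has excess loss at least $c_1n^{-2/3}$ for every $\tau\ge0$.*

With calibrated prices, the same objective achieves $O(\log n/n)$.

## 6 Related work

We distinguish between work on personalisation and work on convex estimation.

Linear reward features were proposed in [1] and concurrently in [2, 3]. The alternatives include latent-variable and in-context models [4, 5]. Kang [6] studies the role of user diversity in the linear model, and Sun et al. [7] study in-context adaptation with linear rewards. The sample complexity of learning shared features is analysed in [8, 9]. Our question is instead how the adaptation step compares with the best possible one.

Bounds of the form (7) are known for other kinds of estimator. Progressive Bayesian mixtures satisfy them in expectation [10], and minimum-complexity estimators obtain related bounds with non-convex penalties [11]. The closest result is the $Q$-aggregation theorem of Lecué and Rigollet [12], which gives a sharp high-probability bound against each prototype and needs no knowledge of $\mu$. It solves a convex problem, but its penalty contains the empirical loss of every prototype and so depends on the labels.

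For convex penalties fixed in advance, the literature contains several obstructions. Empirical risk minimisation over the convex hull is suboptimal for aggregation [13]. A broad family of coordinate-separable penalties can be limited to slow rates in sparse least squares [14]. In high-dimensional linear regression, convex penalties do not in general attain the exact Bayes risk [15]. To our knowledge, Propositions 1 and 2 are the first to show that a fixed convex penalty can attain the mixture bound for every prior.

Several ingredients come from earlier work. The relation between denoising error and the distance from the noise to a subdifferential is developed in [16]. Tuning a penalty to the law of the noise is familiar from SLOPE [17]. Our prices are entropic transport potentials, and (8) is the stochastic dual iteration of [18]. Lemma 1 below is a variant of Maurey's convex property $(\tau)$ [19], and its induction follows his. Symmetrisation with a negative quadratic term is used in [12, 20]. The information inequality in the proof of Proposition 3 is due to Haussler and Opper [21]. Proposition 6 combines the span argument of [22] with the counting argument of [23].

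## 7 Conclusion

We have shown that logistic regression on reward features can exploit any structure that a population has. Its total regret is within a logarithmic factor of that of the best adaptive method, and this factor is tight. What it needs is a regulariser calibrated on random labels. Two questions remain open: whether the dependence on $B$ in Proposition 3 can be made polynomial, and which populations admit a regulariser with this guarantee that can be evaluated in time polynomial in $d$.

## A Proofs

### A.1 Preliminaries

Since $\kappa=1/(2+2\cosh B)\le1/(4+B^2)$, we have $\kappa B\le1/4$ and $\kappa B^2\le1$. For a distribution $\nu$ on $\mathcal K$, write $\|g\|_\nu^2=\mathbb E_\nu\, g(k)^2$ for a function and $\|w\|_\nu^2=\mathbb E_\nu\langle\Delta(k),w\rangle^2$ for a head. The $\epsilon_t$ are always independent uniform signs.

We use two standard facts. The first is the variational formula
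$$\ln\mathbb E_Pe^f=\max_Q\{\mathbb E_Qf-\mathrm{KL}(Q\|P)\},\tag{12}$$
whose maximum is attained at $Q\propto e^fP$.

The second is the contraction inequality [24, proof of Theorem 4.12]. If each $\chi_t$ is $\lambda$-Lipschitz with $\chi_t(0)=0$, then for any bounded family $(a_i,s_{i1},\dots,s_{in})$,
$$\mathbb E\exp\sup_i\Big[a_i+\sum_t\epsilon_t\chi_t(s_{it})\Big]\le\mathbb E\exp\sup_i\Big[a_i+\lambda\sum_t\epsilon_ts_{it}\Big].\tag{13}$$

The next lemma takes the place of Gaussian concentration. It says that a supremum which is occasionally small under the reference noise is typically small under weaker noise, once a quadratic term is subtracted.

**Lemma 1.** *Let $\nu\le\rho\mu$ be distributions on $\mathcal K$, and let $\theta=1/(2\rho)$. Let $(g_i,b_i)$ be a non-empty family of functions $g_i:\mathcal K\to[-1/8,1/8]$ and real numbers with $\inf_ib_i>-\infty$. Then*
$$\mathbb E_\nu\exp\Big(\sup_i\Big[\theta\sum_{t=1}^n\epsilon_tg_i(k_t)-n\|g_i\|_\mu^2-b_i\Big]\Big)\cdot\mathbb E_\mu\exp\Big(-\sup_i\Big[\sum_{t=1}^n\epsilon_tg_i(k_t)-b_i\Big]\Big)\le1,$$
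*where the subscript gives the law of the independent $k_t$.*

*Proof.* For $\omega=(k,\epsilon)$ write $g_i(\omega)=\epsilon g_i(k)$. Let $P$ and $P'$ be the laws of $\omega$ when $k\sim\mu$ and $k\sim\nu$, respectively.

*The case $n=1$.* Put
$$U(\omega)=\sup_i[\theta g_i(\omega)-\|g_i\|_\mu^2-b_i],\qquad V(\omega)=\sup_i[g_i(\omega)-b_i].$$
Let $Q'\propto e^UP'$ and $Q\propto e^{-V}P$ be probability distributions. The oscillations of $U$ and $V$ are at most $1/8$ and $1/4$, so
$$\theta Q'\le\tfrac12e^{1/8}P\le e^{-1/4}P\le Q.$$
Thus $R=Q-\theta Q'$ is a non-negative measure of mass $1-\theta$. For every $\omega$ and $i$ it follows that
$$\theta V(\omega)+\int V\,dR\ \ge\ \theta g_i(\omega)+\mathbb E_Qg_i-\theta\,\mathbb E_{Q'}g_i-b_i.\tag{14}$$

By (12), the symmetry of $\epsilon$, and the bound $\cosh s\le1+2s^2/3$ for $|s|\le1$,
$$-\mathbb E_Qg_i\le\mathrm{KL}(Q\|P)+\tfrac23\|g_i\|_\mu^2,\qquad\theta\,\mathbb E_{Q'}g_i\le\mathrm{KL}(Q'\|P')+\tfrac23\theta^2\rho\|g_i\|_\mu^2.$$
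As $\theta^2\rho\le1/4$, the two quadratic terms sum to at most $\|g_i\|_\mu^2$. Substitute these bounds into (14), take the supremum over $i$, and average over $\omega\sim Q'$. This gives
$$\mathbb E_QV+\mathrm{KL}(Q\|P)\ \ge\ \mathbb E_{Q'}U-\mathrm{KL}(Q'\|P').$$
By the equality case of (12), the left side is $-\ln\mathbb E_Pe^{-V}$ and the right side is $\ln\mathbb E_{P'}e^U$. This proves the case $n=1$.

*The induction step.* For $\zeta=(\omega_1,\dots,\omega_{n-1})$ define
$$b_i(\zeta)=b_i+(n-1)\|g_i\|_\mu^2-\theta\sum_{t<n}g_i(\omega_t),\qquad \Psi(\omega)=\ln\mathbb E_{\zeta\sim P'^{\,n-1}}\exp\sup_i[g_i(\omega)-b_i(\zeta)].$$
Fix the last coordinate $\omega$ and apply the lemma for $n-1$, with offsets $b_i-g_i(\omega)$. Averaging over $\omega$ shows that the second factor in the statement is at most $\mathbb E_Pe^{-\Psi}$.

Let $\alpha$ range over pairs consisting of a distribution $M\ll P'^{\,n-1}$ and a selection $\zeta\mapsto i(\zeta)$. Put
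$$\bar g_\alpha=\mathbb E_M\,g_{i(\zeta)},\qquad \bar b_\alpha=\mathbb E_M\,b_{i(\zeta)}(\zeta)+\mathrm{KL}(M\|P'^{\,n-1}).$$
By (12), $\Psi(\omega)=\sup_\alpha[\bar g_\alpha(\omega)-\bar b_\alpha]$. This family satisfies the hypotheses, so the case $n=1$ gives
$$\mathbb E_Pe^{-\Psi}\cdot\mathbb E_{P'}\exp\sup_\alpha\big[\theta\bar g_\alpha(\omega)-\|\bar g_\alpha\|_\mu^2-\bar b_\alpha\big]\le1.$$
By Jensen's inequality, $\|\bar g_\alpha\|_\mu^2\le\mathbb E_M\|g_{i(\zeta)}\|_\mu^2$. Using (12) once more, the last supremum is at least
$$\ln\mathbb E_{\zeta\sim P'^{\,n-1}}\exp\sup_i\big[\theta g_i(\omega)-\|g_i\|_\mu^2-b_i(\zeta)\big].$$
The expectation of its exponential under $P'$ is the first factor in the statement. ∎

### A.2 Proofs of the results in Section 3

**Proof of Proposition 1.** Write $\Omega=\Omega_c$, $\pi=\pi^c$ and $L=L_h$. With $\theta=1/(2\rho)$, equations (2) and (3) give
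$$\theta\eta=\frac3\beta,\qquad\eta^2\|w\|_\mu^2\le\frac\kappa{2\beta}\|w\|_{\mu_h}^2,\qquad2B\eta\le\frac1{24}.\tag{15}$$
Fix a probability vector $q$ and let $v=\sum_jq_jw_j$. For $w\in\mathcal W$ define $f_w(k)=\langle\Delta(k),w-v\rangle$ and
$$\psi_w(k,z)=\ell(\langle\Delta(k),w\rangle,z)-\ell(\langle\Delta(k),v\rangle,z)+\tfrac\kappa2f_w(k)^2,$$
$$a(w)=\Omega(v)-\Omega(w)-n\eta^2\|w-v\|_\mu^2.$$
All suprema below are over $\mathcal W$.

*Step 1: optimality.* Let $G$ be the objective in (1). For $0<s<1$, strong convexity of $\ell$ gives
$$G(\hat w)\le G((1-s)\hat w+sv)\le(1-s)G(\hat w)+sG(v)-\tfrac\kappa2s(1-s)\sum_tf_{\hat w}(k_t)^2.$$
Rearrange, divide by $s$ and let $s\to0$. We obtain
$$\sum_t\psi_{\hat w}(k_t,z_t)\le\beta\big(\Omega(v)-\Omega(\hat w)\big).$$
For fixed $w$ we also have $\mathbb E\psi_w=L(w)-L(v)+\frac\kappa2\|w-v\|_{\mu_h}^2$. Combining these two facts with (15),
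$$\frac n\beta\big(L(\hat w)-L(v)\big)\le X:=\sup_w\Big[a(w)+\frac1\beta\sum_t\big(\mathbb E\psi_w-\psi_w(k_t,z_t)\big)\Big].\tag{16}$$

*Step 2: reduction to linear noise.* By Jensen's inequality, $\mathbb Ee^X$ can only increase if we replace $\mathbb E\psi_w$ by $\psi_w(k_t',z_t')$, for an independent copy of the sample. The resulting differences may be multiplied by the signs $\epsilon_t$ without changing their joint law. The supremum is then at most the average of two variables, each distributed as
$$\sup_w\Big[a(w)+\frac2\beta\sum_t\epsilon_t\psi_w(k_t,z_t)\Big].$$
By convexity, $\mathbb Ee^X$ is at most the exponential moment of this variable.

Given the sample, $\psi_w(k_t,z_t)$ is a function of $f_w(k_t)\in[-2B,2B]$. This function vanishes at zero and has Lipschitz constant at most $1+2\kappa B\le3/2$. Hence (13) and (15) give
$$\mathbb Ee^X\le\mathbb Ee^Y,\qquad Y:=\sup_w\Big[a(w)+\theta\eta\sum_t\epsilon_tf_w(k_t)\Big],\quad k_t\sim\mu_h.\tag{17}$$

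*Step 3: the implicit prior.* Fix $j$. Apply Lemma 1 with $\nu=\mu_h$, $g_w=\eta\langle\Delta,w-w_j\rangle$ and $b_w=\Omega(w)$. The required bound on $g_w$ follows from (15). By (4) and (12),
$$\sup_w[\langle\xi,w\rangle-\Omega(w)]=\ln\sum_ie^{\langle\xi,w_i\rangle-c_i}.$$
The second factor in the lemma is therefore
$$\mathbb E\,\frac{e^{\langle\xi,w_j\rangle}}{\sum_ie^{\langle\xi,w_i\rangle-c_i}}=e^{c_j}\pi_j.$$
So $\mathbb Ee^{Y_j}\le1$, where
$$Y_j=c_j+\ln\pi_j+\sup_w\Big[\theta\eta\sum_t\epsilon_t\langle\Delta(k_t),w-w_j\rangle-n\eta^2\|w-w_j\|_\mu^2-\Omega(w)\Big].$$

*Step 4: averaging over $j$.* By convexity, $\mathbb E\exp\sum_jq_jY_j\le1$. Put $V_q=\sum_jq_j\|w_j-v\|_\mu^2$. We have
$$\sum_jq_j\|w-w_j\|_\mu^2=\|w-v\|_\mu^2+V_q,\qquad\Omega(v)\le\sum_jq_j(c_j+\ln\pi_j)+\mathrm{KL}(q\|\pi),$$
where the inequality comes from taking $p=q$ in (4). An average of suprema is at least the supremum of the average, so
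$$Y\le\sum_jq_jY_j+\mathrm{KL}(q\|\pi)+n\eta^2V_q.$$
The function $L(w)-\frac\kappa2\|w\|_{\mu_h}^2$ is convex on $\mathcal W$. Together with (15), this gives
$$n\eta^2V_q\le\frac n\beta\Big(\sum_jq_jL(w_j)-L(v)\Big).$$
Combining the last two displays with (16) and (17), the term $L(v)$ cancels, and
$$\ln\mathbb Ee^{nL(\hat w)/\beta}\le\frac n\beta\sum_jq_jL(w_j)+\mathrm{KL}(q\|\pi).$$
Minimising over $q$ with (12) proves (6). Markov's inequality gives (7), and Jensen's inequality gives the bound in expectation. ∎

**Proof of Proposition 2.** Define
$$\Gamma(c)=\mathbb E\ln\sum_je^{\langle\xi,w_j\rangle-c_j}+\sum_j\pi_jc_j.$$
Its gradient is $\pi-\pi^c$, and its Hessian lies between $0$ and the identity. Adding a constant to all prices leaves $\Gamma$ unchanged. Since $|\langle\xi,w_j\rangle|\le n\eta B\le n/2$,
$$\Gamma(c)\ge-n/2+\sum_j\pi_j\big(c_j-\min_ic_i\big).$$
Thus $\Gamma$ has compact sublevel sets on $\{c:\min_ic_i=0\}$ and attains its minimum. At a minimiser, $\pi^c=\pi$.

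Update (8) is stochastic gradient descent on $\Gamma$ with step size $\gamma=\sqrt{D/T}$. Each stochastic gradient has squared norm at most $2$. So a step decreases $\Gamma$, in expectation, by at least $\gamma\|\pi-\pi^c\|_2^2-\gamma^2$. Also, $\Gamma(0)-\min\Gamma\le D$. Summing over the steps, a uniformly chosen iterate satisfies
$$\mathbb E\|\pi-\pi^c\|_2^2\le\frac D{\gamma T}+\gamma=2\sqrt{D/T}\le\delta\pi_{\min}^2/4.$$
Markov's inequality completes the proof. ∎

**Proof of Proposition 3.** Here $\rho=1$. Let $H\sim\pi$ be the user. Let $P_h(S)$ be the probability of the dataset $S$ under user $h$, and put
$$\bar P=\sum_h\pi_hP_h,\qquad I_n=\mathbb E\ln\frac{P_H(S)}{\bar P(S)}.$$
The posterior predictive distribution minimises expected log loss. Factorise $P_H$ and $\bar P$ one example at a time. The factors $\mu(k_t)$ cancel, which leaves
$$I_n=\sum_{t=0}^{n-1}\mathcal E^*(t).\tag{18}$$

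Let $e_{hj}=L_h(w_j)-L_h(w_h)$. By (6) and Jensen's inequality,
$$\mathcal E(n)\le-\frac\beta n\,\mathbb E\ln\sum_j\pi_je^{-ne_{Hj}/\beta}.\tag{19}$$

Following [21], put $A_h(S)=\sum_j\pi_j\sqrt{P_j(S)/P_h(S)}$. Then
$$\mathbb E\,\frac{\bar P(S)}{P_H(S)A_H(S)}=\sum_S\bar P(S)\frac{\sum_h\pi_h\sqrt{P_h(S)}}{\sum_j\pi_j\sqrt{P_j(S)}}=1.$$
Two applications of Jensen's inequality give
$$I_n\ge-\mathbb E\ln A_H(S)\ge-\mathbb E\ln\sum_j\pi_j\,b_{Hj}^{\,n},\qquad b_{hj}=\mathbb E_{k\sim\mu}\sum_z\sqrt{\mathbb P(z\mid k,h)\,\mathbb P(z\mid k,j)}.\tag{20}$$

It remains to compare $b_{hj}$ with $e_{hj}$. Let $\Lambda(u)=\ln(1+e^u)$, so that $\kappa\le\Lambda''\le1/4$ on $[-B,B]$. For reward differences $u$ and $u'$, the sum over $z$ in (20) equals
$$\exp\Big(\Lambda\big(\tfrac{u+u'}2\big)-\tfrac{\Lambda(u)+\Lambda(u')}2\Big)\le e^{-\kappa(u-u')^2/8}\le1-\frac{\kappa(u-u')^2}{16}.$$
The last step uses $\kappa(u-u')^2/8\le\kappa B^2/2\le1/2$. The upper bound on $\Lambda''$ gives $e_{hj}\le\|w_h-w_j\|_\mu^2/8$. Hence
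$$b_{hj}\le1-\kappa e_{hj}/2\le e^{-e_{hj}/\beta}.$$
Now (19) and (20) yield $\mathcal E(n)\le\beta I_n/n$, which is (9). Since $I_n\le I_N$ for $n\le N$, summing gives (10). ∎

**Proof of Proposition 4.** Fix a value of the procedure's internal randomness for which its expected loss is at most $\bar L$. Its output is now determined by the $t$ answers, so it belongs to a list of at most $2^t$ reward functions. Use these as the features and the coordinate vectors as the prototypes, and calibrate to the uniform prior. Proposition 1 gives
$$\mathbb EL_h(\hat w)\le\min_jL_h(w_j)+\beta t\ln2/n.$$
For each user, the minimum is at most the procedure's expected loss on that user. Averaging over users proves the claim. ∎

**Proof of Proposition 5.** Let $\mu$ be concentrated on one comparison. Take two equally likely users, who answer $z=1$ with probabilities $3/4$ and $1/4$. By (18), $\sum_t\mathcal E^*(t)\le\ln2$.

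Draw their datasets independently. Let $Z$ and $Z'$ be the numbers of ones, and let $u$ and $u'$ be the reward differences fitted by (1). Write the first-order optimality condition of each solution in the direction of the other, and add the two. The regulariser cancels, leaving
$$(u-u')\big[Z-Z'-n(\sigma(u)-\sigma(u'))\big]\ge0.$$
Therefore $\sigma(u)-\sigma(u')\le\max\{0,(Z-Z')/n\}$.

Consider the event $Z-Z'\le n/2-\sqrt n/4$. Its probability is positive for each $n$, and has a positive limit by the central limit theorem. So it is bounded below by an absolute constant. On this event,
$$\big(\tfrac34-\sigma(u)\big)+\big(\sigma(u')-\tfrac14\big)\ge\frac1{4\sqrt n}.$$
By Pinsker's inequality, the two users' excess losses then sum to at least $1/(16n)$. ∎

### A.3 Proofs of the results in Section 5

In both proofs the comparisons have distinct contexts, so any vector of reward differences comes from a reward function.

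**Proof of Proposition 6.** We use Warren's bound in the following form [25]: if $a\ge b$, then $a$ real polynomials of degree at most $2$ in $b$ variables take at most $(16ea/b)^b$ sign patterns in $\{-,0,+\}^a$.

Let $J=200r$. The entries of a $J\times J$ matrix of rank at most $r$ are quadratic polynomials in $2rJ$ variables. Such matrices therefore have at most
$$(1600e)^{J^2/100}<e^{J^2/8}$$
sign patterns. By Hoeffding's inequality, a uniformly random $\pm1$ matrix differs from a given pattern in fewer than $J^2/4$ entries with probability at most $e^{-J^2/8}$. So some $\pm1$ matrix $A$ differs in sign from every matrix of rank at most $r$ in at least a quarter of its entries.

Take $J$ equally likely users and $J$ equally likely comparisons, with reward differences $A_{hk}$. To compute the expected loss, we may give all users the same $k_1,\dots,k_n$. For any realisation of the labels, the matrix $(\langle\Delta(k),\hat w_h\rangle)_{h,k}$ has rank at most $d$. For a span rule it also has rank at most $n+1$. In either case of the statement, at least a quarter of its entries differ in sign from $A$. By Pinsker's inequality, each such entry has excess loss at least $2(\sigma(1)-1/2)^2>1/10$. ∎

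**Proof of Proposition 7.** Use comparisons $0,1,\dots,s$ with $\Delta(k)=\mathbf e_k$, the coordinate vectors of $\mathbb R^{s+1}$. Let $\mu(0)=1/(100s^2)$, and spread the remaining mass evenly. The population consists of:

- the head $0$, with probability $1/2$;
- the heads $\pm\mathbf e_0$, with probability $1/8$ each;
- the heads $\pm\mathbf e_k$ for $1\le k\le s$, with probability $1/(8s)$ each.

Let $\hat w$ be the head returned by (11), and let $\hat L(w)=\sum_t\ell(\langle\Delta(k_t),w\rangle,z_t)$. The excess loss on user $h$ is at least $\frac\kappa2\|\hat w-w_h\|_\mu^2$. Note that $n^{-2/3}=s^{-2}$.

*The case $\tau\ge s/50$.* Consider the user $\mathbf e_0$. The optimality conditions give $p_j\propto\pi_je^{\langle G,w_j\rangle/\tau}$, where $G=-\nabla\hat L(\hat w)$. By the symmetry of $\pi$, the normalising constant is at least one. Hence
$$|\langle\mathbf e_0,\hat w\rangle|\le\tfrac14\sinh(|G_0|/\tau).$$
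Now $|G_0|$ is at most the number of occurrences of comparison $0$, whose mean is $s/100$. By Markov's inequality, $|G_0|\le\tau$ with probability at least $1/2$. In that event $|\langle\mathbf e_0,\hat w\rangle|\le0.3$, so $\|\hat w-\mathbf e_0\|_\mu^2\ge0.49/(100s^2)$.

*The case $\tau<s/50$.* Consider the user $0$, and now put
$$G=-\nabla\hat L(0),\qquad G_k=\sum_{t:\,k_t=k}\big(z_t-\tfrac12\big).$$
Form $p'$ from $\pi$ as follows. For each $k\ge1$, move all the mass of $\pm\mathbf e_k$ to the head whose sign agrees with $G_k$, breaking ties arbitrarily. Then $\mathrm{KL}(p'\|\pi)=(\ln2)/4$. The resulting head $w'$ has entry $0$ in position $0$ and entries $\pm1/(4s)$ elsewhere. Convexity, optimality and $\ell''\le1/4$ give
$$-\langle G,\hat w\rangle\le\hat L(\hat w)-\hat L(0)\le\hat L(w')-\hat L(0)+\frac\tau4\le-\frac1{4s}\sum_{k\ge1}|G_k|+\frac s{128}+\frac s{200}.$$

For every $k$ we have $\mathbb EG_k^2=n\mu(k)/4$. For $k\ge1$ we have $n\mu(k)\ge s^2/2\ge1$, and so $\mathbb EG_k^4\le(n\mu(k))^2/4$. Hölder's inequality then gives $\mathbb E|G_k|\ge\sqrt{n\mu(k)}/4\ge s/6$. It follows that
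$$\mathbb E\langle G,\hat w\rangle\ge\frac s{24}-\frac s{128}-\frac s{200}\ge\frac s{50}.$$
By the Cauchy-Schwarz inequality,
$$\Big(\frac s{50}\Big)^2\le\mathbb E\Big[\sum_k\frac{G_k^2}{\mu(k)}\Big]\cdot\mathbb E\|\hat w\|_\mu^2=\frac{s^3(s+1)}4\,\mathbb E\|\hat w\|_\mu^2.$$
Thus $\mathbb E\|\hat w\|_\mu^2\ge1/(1250s^2)$.

In each case, a user of probability at least $1/8$ has expected excess loss at least an absolute constant times $s^{-2}$. ∎
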